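# On the Seed Length of VC-Dispersers

Claude

*Autonomous unpublished manuscript*

A zero-error VC-disperser uses a short seed to map every subset of $[q]^n$ of $q$-ary VC dimension at least $(1/q+\delta)n$ onto all of $\{0,1\}^m$. Mossel and Umans obtained such functions from list decoders, with seed length $2\log(1/\delta)+O(1)$. For large $m$, no choice of code lets their method do better. We show that for every fixed $q\ge 3$:

- seed length $\log\log(1/\delta)+O(1)$ is achieved by an explicit disperser with $m\ge\delta^{O(1)}n$, and
- seed length $\log\log(1/\delta)-O(1)$ is necessary for every disperser that has at least $1/\delta$ outputs and a *codebook* of at most $2^{\delta n}$ words.

A codebook is a set of words whose restrictions suffice to force every output. The old and the new dispersers both have small ones. The construction rests on a voting rule derived from random walks in the plane, and the lower bound on two arguments from percolation theory.

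## 1. INTRODUCTION

Let $X$ be a set of words of length $n$ over the alphabet $[q]=\{0,\dots,q-1\}$. A set $F$ of coordinates is *shattered* by $X$ if all $q^{|F|}$ patterns appear on $F$ among the words of $X$. The $q$-ary VC dimension $VC_q(X)$ is the maximum size of such a set.

Mossel and Umans [15] proved that when $X$ is described by a circuit, approximating $VC_q(X)$ within $q-\epsilon$ is $\Sigma_3^p$-hard, while a factor $q$ can be achieved in AM. The engine of their hardness proof is a function $f:[q]^n\times[D]\to\{0,1\}^m$ that maps $X\times[D]$ *onto* $\{0,1\}^m$ whenever $VC_q(X)\ge(1/q+\delta)n$. They call it a zero-error VC-disperser. We call $D$ its *degree* and $\lceil\log D\rceil$ its *seed length*. As with other dispersers, the degree is the price of using the function: their reduction needs one copy of the input formula, and one witness, for each seed.

In [15], $f(y,j)$ is the $j$-th entry of the list obtained by list decoding $y$, and $D=O(1/\delta^2)$. Later codes, such as those of Guruswami and Rudra [8], improve the dependence of $n$ on $\delta$. No code improves the order of the degree, because list decoding a large code from agreement $1/q+\delta$ requires lists of size $\Omega(1/\delta^2)$. See Blinovsky [6] and Guruswami and Vadhan [11], and see Resch, Yuan and Zhang [17] for the exact thresholds.

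A VC-disperser has more freedom than a list decoder, since the word used to produce a given output may depend on the shattered set. This is the model of *localized errors* of Bassalygo, Gelfand and Pinsker [4], in which the encoder knows which positions are safe from corruption. For $q=2$ and constant $\delta$, their codes and the polynomial-time codes of Ahlswede, Bassalygo and Pinsker [2] are VC-dispersers with no seed at all. Nonbinary codes for localized errors have also been studied [1], but unique decoding is impossible when at most half of the positions are safe. We know of no earlier improvement on degree $O(1/\delta^2)$ for $q\ge3$ and small $\delta$.

Fix $q\ge3$ and put $\lambda=(q-2)/(q-1)$. We prove the following.

- There are explicit VC-dispersers with $n\le m\,\delta^{-O(1)}$ and degree
$$D=(1+o(1))\,\frac{\log(1/\delta)}{\log(1/\lambda)}\qquad(\delta\to0).$$
They are computable in time polynomial in $m$ and $1/\delta$, and $q$ need not be a prime power.
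- Every VC-disperser with at least $1/\delta$ outputs and a codebook (Definition 2.2) of at most $2^{\delta n}$ words has degree $\Omega(\log(1/\delta))$.

In coding terms, telling the encoder where errors may occur shrinks the list needed near the error fraction $1-1/q$ from $\Theta(1/\delta^2)$ to $O(\log(1/\delta))$. For encoders with small codebooks this is the right order, and the binary alphabet is the only one for which the list can stay bounded as $\delta\to0$. We do not know whether the lower bound holds without the hypothesis on the codebook.

Section 2 contains the definitions. Section 3 isolates a voting problem that does not involve codes, and determines the exponential rate at which its optimum approaches $1/q$. Section 4 uses the resulting rule to prune the output of a list decoder. Section 5 proves the lower bound.

## 2. PRELIMINARIES

Logarithms are to base 2. The alphabet size $q$ is fixed, and implicit constants may depend on it. Given $f:[q]^n\times[D]\to\{0,1\}^m$, we write $L(y)=\{f(y,j):j\in[D]\}$.

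**Definition 2.1** ([15]). The function $f$ is an $(h,0)$ *$q$-ary VC-disperser* if $\bigcup_{y\in X}L(y)=\{0,1\}^m$ for every $X\subseteq[q]^n$ with $VC_q(X)\ge h$.

**Definition 2.2.** A word $x\in[q]^n$ *forces* $w\in\{0,1\}^m$ *from* $F\subseteq[n]$ if $w\in L(y)$ for every $y$ that agrees with $x$ on $F$. A set $\mathcal T\subseteq[q]^n$ is a *codebook* for $(f,h)$ if, for every $w$ and every $F$ with $|F|\ge h$, some $x\in\mathcal T$ forces $w$ from $F$. Its *rate* is $(\log|\mathcal T|)/n$.

**Lemma 2.1.** *The function $f$ is an $(h,0)$ $q$-ary VC-disperser if and only if $(f,h)$ has a codebook.*

**Proof.** Let $X_w=\{y:w\notin L(y)\}$. Then $f$ is a disperser exactly when no $X_w$ shatters a set of size at least $h$. A pattern on $F$ is missing from $X_w$ exactly when the words with that pattern force $w$ from $F$. ∎

For the dispersers of [15], the underlying error-correcting code is a codebook, and its rate tends to $0$ as $m$ grows.

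Different outputs can be forced simultaneously from disjoint sets. Hence every $(h,0)$ VC-disperser satisfies
$$D\ge\min\{2^m,\lfloor n/\lceil h\rceil\rfloor\}.\tag{1}$$
When $h>n/q$, the right side is at most $q-1$.

## 3. A VOTING PROBLEM

Our disperser will repeatedly compare $K$ candidate words with its input $y$ and discard the one with the lowest score. If the score simply counts agreements, then $y$ can follow the plurality in each coordinate and give $K$ random candidates an agreement of $1/q+\Theta(K^{-1/2})$ each. This is the origin of the bound $1/\delta^2$. We therefore weight the coordinates.

Consider one coordinate, in which the candidates display a column $c\in[q]^K$. Let $N(c)=(N_0,\dots,N_{q-1})$ count the occurrences of each symbol. We attach a prize $W(N(c))\ge0$ to the coordinate and divide it equally among the candidates that agree with $y$ there. So the *share* that candidate $i$ stands to win is
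$$\sigma_i(c)=W(N(c))/N_{c_i}.$$

The shattered set may be correlated in any way with the false candidates. We will only be able to ensure that the symbols of the true candidate look uniform on it. This motivates the next definition, in which $e_a$ is the $a$-th unit vector.

**Definition 3.1.** A nonnegative function $W$ on count vectors of total $K$ is a *fair rule for $K$ candidates* if, for every count vector $N'$ of total $K-1$,
$$\sum_{a\in[q]}\frac{W(N'+e_a)}{N'_a+1}=1.\tag{2}$$
Its *threshold* is $\theta(W)=\frac qK\,\mathbb E\,W(N(c))$, where $c$ is uniform in $[q]^K$.

By (2), the share $\sigma_i(c)$ has mean $1/q$ over a uniform $c_i$, whatever the other entries are. It also follows that $0\le\sigma_i\le1$ and $W\le K$.

Let $Z$ be the number of symbols missing from $c$. Then $\sum_i\sigma_i=(q-Z)W$, and taking expectations gives
$$\theta(W)=\frac1q+\frac1K\,\mathbb E[ZW].\tag{3}$$
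So we want a fair rule that puts almost no prize on columns with a missing symbol. For $q=K=2$ we can take $W(1,1)=1$ and $W(2,0)=W(0,2)=0$, which has threshold exactly $1/2$. Larger alphabets behave differently.

**Theorem 3.1.** *Let $K\ge q\ge3$, and let $\theta_K$ be the least threshold of a fair rule for $K$ candidates. Then*
$$\frac{\lambda^{K-1}}{q(q-1)}\ \le\ \theta_K-\frac1q\ \le\ q^3K^{q-2}\lambda^K.$$
*A rational fair rule with threshold $\theta_K$ can be computed in time polynomial in $K$.*

We will deduce (2) from a form of Rayleigh's theorem on planar random walks. The proof through the angles of a triangle is due to Bernardi [5].

**Lemma 3.1.** *Let $q\ge3$, and let $\xi_0,\dots,\xi_{q-1}$ be independent, rotation-invariant, almost surely nonzero random vectors in the plane. Then*
$$\sum_{a\in[q]}\Pr\Big[\,|\xi_a|>\Big|\sum_{b\ne a}\xi_b\Big|\,\Big]=1.$$

**Proof.** Condition on the lengths of two such vectors. The length of their sum is the third side of a triangle whose included angle is uniform in $[0,\pi]$. In particular, it has no atoms.

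Now take three such vectors and condition on their lengths. If the lengths form a nondegenerate triangle, the three probabilities in the statement are its angles divided by $\pi$. Otherwise they are $1,0,0$ in some order. This proves the lemma for three vectors.

For a nonempty proper subset $S\subset[q]$, put $\xi_S=\sum_{a\in S}\xi_a$ and $\mu(S)=\Pr[|\xi_S|>|\xi_{S^c}|]$. If $|S|\ge2$, ties have probability zero, so $\mu(S)+\mu(S^c)=1$. For a partition of $[q]$ into nonempty sets $S,T,U$, the case of three vectors gives
$$\mu(S)+\mu(T)=1-\mu(U)=\mu(S\cup T).$$
Hence $\sum_a\mu(\{a\})=\mu(\{0,\dots,q-2\})+\mu(\{q-1\})=1$. ∎

**Proof of Theorem 3.1.** Let $\nu_0$ be the uniform distribution on the unit circle. For $j\ge1$, let $\nu_j$ be the distribution on the plane with density
$$\phi_j(z)=\frac j\pi\,(1-|z|^2)^{j-1}\quad\text{for }|z|<1,$$
and $\phi_j(z)=0$ elsewhere. For all $j\ge0$ and all $z$,
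$$\Pr_{\xi\sim\nu_j}[\,|\xi|>|z|\,]=\frac{\pi\,\phi_{j+1}(z)}{j+1}.\tag{4}$$

Given a count vector $N$, take independent vectors $\xi_b\sim\nu_{N_b}$ for $b\in[q]$. The prize is $\pi$ times the density of $\sum_b\xi_b$ at the origin. Precisely, choose any $a$ with $N_a\ge1$ and put
$$W(N)=\pi\,\mathbb E\,\phi_{N_a}\Big(\sum_{b\ne a}\xi_b\Big).$$

*Claim 1. $W$ is well defined and fair.*

Suppose that also $N_{a'}\ge1$ for some $a'\ne a$, and let $V$ be the sum of the remaining $q-2$ vectors. The expression above equals $\pi\,\mathbb E\int\phi_{N_a}(z+V)\,\phi_{N_{a'}}(z)\,dz$. The densities are even, so the substitution $z\mapsto-z-V$ exchanges $a$ and $a'$. Thus the choice of $a$ does not matter.

By (4), the $a$-th term of (2) equals $\Pr[|\xi_a|>|\sum_{b\ne a}\xi_b|]$, where now $\xi_b\sim\nu_{N'_b}$ for every $b$. These terms add up to $1$ by Lemma 3.1. ∎

*Claim 2. $\theta(W)\le1/q+q^3K^{q-2}\lambda^K$.*

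We use (3). Since $ZW\le qK$ and $\Pr[Z\ge2]\le\binom q2(1-2/q)^K$, the columns with $Z\ge2$ contribute at most $q^3K\lambda^K/2$ to $\mathbb E[ZW]$.

Next consider columns in which the only missing symbol is $0$. Fix a unit vector $u$. By rotation invariance we may take $\xi_0=-u$, so
$$W(N)=\pi\int\prod_{a=1}^{q-1}\phi_{N_a}(z_a)\;dz_1\cdots dz_{q-2},\qquad z_{q-1}=u-z_1-\dots-z_{q-2}.$$
Multiply by the probability $q^{-K}K!/\prod_aN_a!$ and sum over all positive $N_1,\dots,N_{q-1}$ of total $K$. By the multinomial theorem, the result is
$$\frac{q^{-K}\,K!}{(K-q+1)!\;\pi^{q-2}}\int\Big(\sum_{a=1}^{q-1}(1-|z_a|^2)\Big)^{K-q+1}dz_1\cdots dz_{q-2}.$$
The integral is over the region where every $|z_a|<1$, which has volume at most $\pi^{q-2}$. The $z_a$ add up to a unit vector, so $\sum_a|z_a|^2\ge1/(q-1)$. The inner sum is therefore at most $q-1-1/(q-1)=q\lambda$. As $q\lambda\ge1$, the whole expression is at most $K^{q-1}\lambda^K$.

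There are $q$ choices for the missing symbol. Hence $\mathbb E[ZW]/K\le(qK^{q-2}+q^3/2)\lambda^K\le q^3K^{q-2}\lambda^K$. ∎

*Claim 3. Every fair rule has threshold at least $1/q+\lambda^{K-1}/(q(q-1))$.*

Let $W$ now be any fair rule. Define the nonnegative function
$$g(j)=\frac1q+\frac1{q(q-1)}\Big(\frac{-1}{q-1}\Big)^{j}.$$
It satisfies $(q-1)g(0)=1$, and $g(j-1)+(q-1)g(j)=1$ for $j\ge1$. Let $J_i$ count the zeros of $c$ outside position $i$. Grouping the candidates by symbol, these identities give
$$\sum_i\sigma_i(c)\,g(J_i)\le W(N(c)).$$
By fairness, the left side has expectation $(K/q)\,\mathbb E\,g(J)$, where $J\sim\mathrm{Bin}(K-1,1/q)$. So $\theta(W)\ge\mathbb E\,g(J)$. The claim follows because $\mathbb E\,(-1/(q-1))^{J}=\lambda^{K-1}$. ∎

Finally, minimizing $\theta(W)$ subject to (2) and $W\ge0$ is a rational linear program of size polynomial in $K$. ∎

## 4. THE CONSTRUCTION

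We give each output several codewords, distinguished by a short tag. For any set $F$, we will show that only a few codewords can lose a vote when $y$ agrees with them on $F$. Their number does not depend on the size of the code. If there are more tags than that, then every output has a codeword that never loses.

Offering the encoder several codewords per message goes back to [4]. Tags have also been used to prune lists in other channel models, by Langberg [13] and by Guruswami and Smith [9].

Call an indexed family of words $(t,\epsilon)$-*independent* if, for any $t$ or fewer distinct indices, the column that the corresponding words display in a random coordinate is within statistical distance $\epsilon$ of uniform. We need such a family with an efficient list decoder. It is assembled from two known results.

- **Small-bias spaces** [16, 3]. Given $v$, $r$ and $\gamma$, one can construct in time $\mathrm{poly}(v,r,1/\gamma)$ a multiset of at most $r\log v\cdot(2/\gamma)^{O(1)}$ strings in $\{0,1\}^v$ on which every nonempty parity of at most $r$ bits has bias at most $\gamma$.
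- **Polynomial reconstruction** [10]. Given $P$ points in $\mathbb F_Q^2$, one can list in time $\mathrm{poly}(P,Q)$ all polynomials of degree less than $\kappa$ that pass through more than $\sqrt{\kappa P}$ of them.

**Lemma 4.1.** *For all $k\ge1$, $t\ge2$ and $0<\epsilon<1$, there is a $(t,\epsilon)$-independent family $(x^z)_{z\in\{0,1\}^k}$ of words in $[q]^n$ with*
$$\frac{k}{\epsilon\log q}\le n\le k\,(2^t/\epsilon)^{O(1)}.$$
*In time $\mathrm{poly}(k,2^t/\epsilon)$ one can compute $x^z$ from $z$, and list all $z$ for which $x^z$ agrees with a given word in at least $(1/q+\epsilon)n$ coordinates.*

**Proof.** Put $C=33t^2/\epsilon^4$. Let $Q=2^\ell$ be the least power of two with $Q\ge C\kappa$, where $\kappa=\lceil k/\ell\rceil$. By minimality, $Q\ell\le kC^{O(1)}$. The outer code regards $z$ as a polynomial of degree less than $\kappa$ and evaluates it on all of $\mathbb F_Q$.

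The inner code is a $(t,\epsilon^2/8)$-independent family of $Q$ words. We obtain it from a small-bias space, following an idea of Even et al. [7]. Let $b=\lceil\log q\rceil$, and let $d$ be chosen below. Take a small-bias space with $v=Qdb$ and $r=db$, and let its strings index the coordinates. Each inner word is allotted $d$ blocks of $b$ bits of the string. Its symbol is the first of these blocks with value less than $q$, or $0$ if there is none.

To determine the symbols of at most $t$ words, read the blocks of each word in turn until one succeeds, and abort if $d$ blocks in total do not suffice. This is a decision tree of depth at most $db$. On uniform bits it aborts with probability at most $\Pr[\mathrm{Bin}(d,1/2)<t]\le2^t(3/4)^d$, and otherwise its output is uniform. On the small-bias space, the probability of each leaf changes by at most $\gamma$. So the column is within $2^t(3/4)^d+2^{db}\gamma$ of uniform. This is at most $\epsilon^2/8$ for a suitable $d=O(t+\log(1/\epsilon))$ and $\gamma=2^{-db}\epsilon^2/16$.

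The inner length $n_0$ is at most $\ell\,(2^t/\epsilon)^{O(1)}$. It is at least $\ell/\log q$, because the inner words are distinct. This gives both bounds on the length $n=Qn_0$ of the concatenated code. Any $t$ distinct polynomials take distinct values on all but a $t^2/(2C)$ fraction of $\mathbb F_Q$. Since $\epsilon^2/8+t^2/(2C)\le\epsilon$, the concatenated code is $(t,\epsilon)$-independent.

For decoding, replace each symbol $a$ by the vector $e_a-\frac1q\mathbf 1$. The normalized inner product of two words is then their fractional agreement minus $1/q$. Suppose that $\Lambda$ inner words have agreement at least $1/q+\epsilon/2$ with one segment of the given word. The Cauchy–Schwarz inequality gives $(\Lambda\epsilon/2)^2\le\Lambda+\Lambda^2\epsilon^2/8$, so $\Lambda\le8/\epsilon^2$.

Finding these inner words by exhaustive search in all $Q$ segments yields $P\le8Q/\epsilon^2$ points. If $x^z$ has overall agreement at least $1/q+\epsilon$, its polynomial passes through at least $\epsilon Q/2>\sqrt{\kappa P}$ of them. Polynomial reconstruction therefore finds $z$. ∎

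**Theorem 4.1.** *Let $W$ be a rational fair rule for $K\ge2$ candidates, with threshold $\theta$. For all $m\ge1$ and $0<\eta<1$, there is a $((\theta+\eta)n,0)$ $q$-ary VC-disperser*
$$f:[q]^n\times[K-1]\to\{0,1\}^m,\qquad n\le m\,(2^K/\eta)^{O(1)},$$
*with a codebook of rate at most $\eta^2$. It is computable in time polynomial in $m$, $2^K/\eta$ and the description length of $W$.*

**Proof.** Put $\beta=\eta/(2q)$ and $\epsilon=\beta^2/4$, and let $\tau$ be the least integer with $2^\tau>2K/\beta^2$. Take the family of Lemma 4.1 with $k=m+\tau$ and $t=2K$. Its rate $k/n$ is at most $\epsilon\log q\le\eta^2$. We regard an index $z$ as an output $w\in\{0,1\}^m$ followed by a tag of $\tau$ bits.

**Algorithm for computing $f(y,\cdot)$**

- List all $z$ for which $x^z$ agrees with $y$ in at least $(1/q+\epsilon)n$ coordinates.
- While the list has at least $K$ entries, take the first $K$ of them, say $z_1,\dots,z_K$. Let $c(s)$ be the column they display in coordinate $s$. Delete one $z_i$ for which the score
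$$\sum_{s:\ x^{z_i}_s=y_s}\sigma_i(c(s))$$
is smallest.
- Let $f(y,j)$ be the first $m$ bits of the $j$-th surviving entry, or $0^m$ if there is no such entry.

The running time is as stated. Put $\Theta=(\theta/q+\epsilon)n$.

*Claim 1. Every deleted entry has score at most $\Theta$.*

In coordinate $s$, the $K$ candidates together collect at most $W(N(c(s)))$. We have $0\le W\le K$, and the column in a random coordinate is within $\epsilon$ of uniform. So the $K$ scores add up to at most $(\mathbb EW+\epsilon K)n=K\Theta$. ∎

Fix $F$ with $|F|\ge(\theta+\eta)n$. For an index $z$ and a set $S$ of $K-1$ other indices, let $\sigma_{z,S}(s)$ be the share of $z$ in coordinate $s$ when it competes against $S$. Call $z$ *weak* if $\sum_{s\in F}\sigma_{z,S}(s)\le\Theta$ for some $S$.

*Claim 2. At most $2K/\beta^2$ indices are weak.*

Let $U$ be the number of weak indices. For each weak $z$, fix a set $S(z)$ that shows this, and put $G_z=1/q-\sigma_{z,S(z)}$. This is a function from $[n]$ to $[-1,1]$. With inner products normalized by $1/n$,
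$$\langle G_z,1_F\rangle\ge\frac{\theta+\eta}q-\frac\theta q-\epsilon\ge\beta.$$

Let $z$ and $z'$ be weak, with $z\notin S(z')\cup\{z'\}$. The product $G_zG_{z'}$ is a function of the column displayed by at most $2K$ words. On a uniform column its mean would be zero. Indeed, $G_{z'}$ does not involve the entry of $z$, and by fairness $G_z$ has mean zero over that entry. Hence $\langle G_z,G_{z'}\rangle\le2\epsilon$.

For each $z'$, this covers all but at most $K$ choices of $z$. The remaining inner products are at most $1$. Therefore
$$(U\beta)^2\le\Big\langle\sum_zG_z,\,1_F\Big\rangle^2\le\Big\|\sum_zG_z\Big\|^2\le UK+2\epsilon U^2.$$
Since $2\epsilon=\beta^2/2$, the claim follows. ∎

Now fix an output $w$. By the choice of $\tau$, some index $z$ that begins with $w$ is not weak. Let $y$ be any word that agrees with $x^z$ on $F$. Since $\theta\ge1/q$ by (3), the index $z$ is on the initial list. Its score exceeds $\Theta$ in every vote in which it takes part, so by Claim 1 it is never deleted.

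Thus $x^z$ forces $w$ from $F$. The words $x^z$ form a codebook, and Lemma 2.1 completes the proof. ∎

**Corollary 4.1.** *Fix $q\ge3$. For all $m\ge1$ and $0<\delta\le1/2$, there is a $((1/q+\delta)n,0)$ $q$-ary VC-disperser with $m$ output bits, $n\le m\,\delta^{-O(1)}$, and seed length $\log\log(1/\delta)+O(1)$. It is computable in time $\mathrm{poly}(m,1/\delta)$ and has a codebook of rate at most $\delta^2$. As $\delta\to0$, its degree is $(1+o(1))\log(1/\delta)/\log(1/\lambda)$.*

**Proof.** Let $K\ge q$ be least with $q^3K^{q-2}\lambda^K\le\delta/2$. Then $K=(1+o(1))\log(1/\delta)/\log(1/\lambda)$ and $2^K\le\delta^{-O(1)}$. Apply Theorem 4.1 to the rule of Theorem 3.1, with $\eta=\delta/2$. ∎

For $q=2$, the rule for two candidates gives degree $1$, in agreement with [4, 2].

When Corollary 4.1 is used in the reduction of [15, Theorem 4.1], the circuit produced for gap $q-\epsilon$ contains $O(\log(1/\epsilon))$ copies of the input formula, in place of $\Theta(1/\epsilon^2)$. The approximation threshold $q$ is of course unchanged.

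## 5. THE LOWER BOUND

Theorem 3.1 shows that no fair rule has threshold exactly $1/q$ when $q\ge3$. That leaves open whether other codes and other decoders could keep the degree bounded as $\delta\to0$. In this section we rule this out for every disperser with a codebook of small rate, whether or not it is efficiently computable.

The idea is easiest to see for $q=3$. We treat the outputs one at a time and sort them into three teams, one for each symbol. The goal is to force all members of a team with a single word $y$. Each new output is offered slightly more than a third of a region in which the earlier members of its team all use the team's symbol. Elsewhere it is offered slightly less than a third. In any one coordinate, at most two symbols are then in excess demand, and the third makes room for them. The excess grows by a constant factor at each stage, which allows $\Omega(\log(1/\delta))$ stages.

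Two tools turn these offers into actual sets $F$. The first is Harris's inequality [12]: under a product measure on subsets of $[n]$, the probability of an intersection of decreasing events is at least the product of their probabilities. We apply it as in the "square-root trick" of percolation theory. The second is a version of McDiarmid's coupling argument [14].

**Lemma 5.1.** *Let $\mathcal P$ be a family of pairs $(F,x)$ with $F\subseteq[n]$ and $x\in[q]^n$. Let $G\subseteq[n]$ contain each $s$ independently with probability $p(s)$. Let $Y_s$, for $s\in[n]$, be independent random subsets of $[q]$ with $\Pr[a\in Y_s]\ge p(s)$ for every $a$. Then*
$$\Pr[\exists(F,x)\in\mathcal P:\ x_s\in Y_s\text{ for all }s\in F]\ \ge\ \Pr[\exists(F,x)\in\mathcal P:\ F\subseteq G].$$

**Proof.** Let $Y'_s=[q]$ if $s\in G$, and $Y'_s=\emptyset$ otherwise. The right side is the probability of the event on the left with $Y'$ in place of $Y$.

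Take $Y$ independent of $Y'$, and replace $Y'_s$ by $Y_s$ one coordinate at a time. Condition on the sets in all other coordinates. Either the event holds regardless of the set in coordinate $s$, or it holds exactly when that set meets a certain $H\subseteq[q]$. If $H$ is empty, the replacement changes nothing. Otherwise $Y'_s$ meets $H$ with probability $p(s)$, and $Y_s$ meets it with probability at least $p(s)$. ∎

**Theorem 5.1.** *Let $q\ge3$ and $\delta>0$. Let $f$ be a $((1/q+\delta)n,0)$ $q$-ary VC-disperser of degree $D$ with $2^m>3D$ outputs and a codebook of rate $R$. Then*
$$q\,(\delta+\sqrt R)>2^{-15D}.$$

**Proof.** Suppose not. Let $\mathcal T$ be the codebook, put $h=(1/q+\delta)n$ and $M=3D+1$, and fix distinct outputs $w_1,\dots,w_M$. A word $x$ can force only members of $L(x)$, so $|\mathcal T|\ge2$. Put $\eta=\sqrt{3MR}$ and $\gamma=\delta+\eta$. Then
$$e^{-2\eta^2n/3}\le(2|\mathcal T|)^{-M}\qquad\text{and}\qquad3\cdot12^{M-1}\gamma\le1/q.\tag{5}$$
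The first inequality holds because $2|\mathcal T|\le4^{Rn}$. The second holds because $\gamma\le\sqrt{3M}\,(\delta+\sqrt R)$ and $3\cdot12^{3D}\sqrt{9D+3}\le2^{15D}$.

Partition $[q]$ into sets $B_0,B_1,B_2$, each of size at most $\lceil q/3\rceil$. Since $q\ge3$,
$$|B_c|+1\le3q/4\qquad(c=0,1,2).\tag{6}$$

We proceed in stages $j=1,\dots,M$, starting from $A_1=[n]$. Stage $j$ chooses a team $c_j\in\{0,1,2\}$ and a word $x^j\in\mathcal T$ such that the set
$$A_{j+1}=\{s\in A_j:\ x^j_s\in B_{c_j}\}$$
has size at least $|A_j|/3$. Once $A_1,\dots,A_j$ are known, put $\alpha_j=4^{j-1}\gamma n/|A_j|$ and
$$p_j(s)=\begin{cases}1/q+\alpha_j&\text{if }s\in A_j,\\[2pt] 1/q-3\alpha_i&\text{if }s\in A_i\setminus A_{i+1}\text{ for some }i<j.\end{cases}$$
The $\alpha_j$ increase with $j$, and $\alpha_j\le12^{j-1}\gamma$. By (5) we have $3\alpha_j\le1/q$, so each $p_j(s)$ lies in $[0,1]$. Moreover,
$$\sum_sp_j(s)\ \ge\ \frac nq+\gamma n\Big(4^{j-1}-3\sum_{i<j}4^{i-1}\Big)=h+\eta n.\tag{7}$$

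Let $J_c$ be the set of completed stages that were assigned to team $c$. Each team maintains sets $I^c_{s,a}\subseteq[0,1)$ for $s\in[n]$ and $a\in[q]$, each a finite union of intervals. It also maintains a set $E_c\subseteq[0,1)^n$. These have the following properties.

1. For each $s$, the $q$ sets $I^c_{s,a}$ are disjoint. The measure $|I^c_{s,a}|$ equals $\max\{p_i(s):i\in J_c,\ x^i_s=a\}$, where an empty maximum is $0$.
2. The measure of $E_c$ is at least $(2|\mathcal T|)^{-|J_c|}$.
3. For every $\omega\in E_c$ and $i\in J_c$, the word $x^i$ forces $w_i$ from some set $F$ such that $\omega_s\in I^c_{s,x^i_s}$ for all $s\in F$.

Initially every $I^c_{s,a}$ is empty and $E_c=[0,1)^n$. We now carry out stage $j$.

For each $c$, let $\mathcal P_c$ consist of the pairs $(F,x)$ such that $x\in\mathcal T$ forces $w_j$ from $F$, and $x_s\in B_c$ for at least a third of the coordinates $s\in A_j$. Let $G$ contain each $s$ independently with probability $p_j(s)$. Let $\mathcal D_c$ be the event that no pair $(F,x)\in\mathcal P_c$ has $F\subseteq G$.

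*Claim 1. For some $c$, $\Pr[\mathcal D_c]\le(2|\mathcal T|)^{-M}$.*

If $|G|\ge h$, then some $x\in\mathcal T$ forces $w_j$ from $G$, and $(G,x)$ belongs to one of the three families. By (7) and Hoeffding's inequality, $\Pr[\mathcal D_0\cap\mathcal D_1\cap\mathcal D_2]\le e^{-2\eta^2n}$. The three events are decreasing. By Harris's inequality, one of them has probability at most $e^{-2\eta^2n/3}$. Now apply (5). ∎

Let $c_j=c$ be such a team, and write $I_{s,a}$ for $I^c_{s,a}$.

*Claim 2. For every coordinate $s$ and symbol $a$,*
$$\max\{|I_{s,a}|,\,p_j(s)\}+\sum_{b\ne a}|I_{s,b}|\le1.$$

Say that each stage $k\in J_c$ makes the demand $p_k(s)$ on the symbol $x^k_s$, and that stage $j$ makes the demand $p_j(s)$ on $a$. The left side is the sum, over all $q$ symbols, of the largest demand on that symbol. Let $i\le j$ be the largest index with $s\in A_i$. There are three kinds of stage $k\in J_c\cup\{j\}$.

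- If $k<i$, then $s\in A_{k+1}$. So the demand is on a symbol of $B_c$, and it equals $1/q+\alpha_k\le1/q+\alpha_i$.
- If $k=i$, the demand is $1/q+\alpha_i$.
- If $k>i$, the demand is $1/q-3\alpha_i\ge0$.

Thus all $q$ terms are at most $1/q+\alpha_i$, and all but at most $|B_c|+1$ of them are at most $1/q-3\alpha_i$. By (6), their sum is at most $1+\frac{3q}4\alpha_i-\frac q4\cdot3\alpha_i=1$. ∎

By Claim 2, for each $s$ and $a$ we can choose $I'_{s,a}\supseteq I_{s,a}$ of measure $\max\{|I_{s,a}|,p_j(s)\}$ that is disjoint from $I_{s,b}$ for all $b\ne a$. The enlarged sets may overlap one another, but only one per coordinate will be kept.

For a uniform $\omega\in[0,1)^n$, put $Y_s=\{a:\omega_s\in I'_{s,a}\}$. These sets satisfy the hypothesis of Lemma 5.1 with $p=p_j$. By Claim 1, for all $\omega$ outside a set of measure at most $(2|\mathcal T|)^{-M}$, there is a pair $(F,x)\in\mathcal P_c$ with
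$$\omega_s\in I'_{s,x_s}\quad\text{for all }s\in F.\tag{8}$$
By property 2, this covers at least half of $E_c$. So a single word $x^j\in\mathcal T$ serves in (8) for at least a $1/(2|\mathcal T|)$ fraction of $E_c$, with $F$ allowed to depend on $\omega$.

Replace $E_c$ by that part of it. For each $s$, replace $I_{s,x^j_s}$ by $I'_{s,x^j_s}$. Add $j$ to $J_c$. Properties 1–3 are preserved, since the sets $I_{s,a}$ only grow and $E_c$ only shrinks. The definition of $\mathcal P_c$ gives $|A_{j+1}|\ge|A_j|/3$. This completes stage $j$.

After $3D+1$ stages, some team $c$ has $|J_c|\ge D+1$. Choose $\omega\in E_c$. Put $y_s=a$ if $\omega_s\in I^c_{s,a}$, and $y_s=0$ if there is no such $a$. By property 1, the word $y$ is well defined. By property 3, $w_i\in L(y)$ for every $i\in J_c$. This contradicts $|L(y)|\le D$. ∎

**Corollary 5.1.** *Fix $q\ge3$, and let $0<\delta\le1/2$ and $m\ge\log(1/\delta)$. Consider the $((1/q+\delta)n,0)$ $q$-ary VC-dispersers, of any length $n$, that have $m$ output bits and a codebook of rate at most $\delta$. The least seed length among them is $\log\log(1/\delta)\pm O(1)$.*

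**Proof.** Corollary 4.1 gives the upper bound. For the lower bound, either $3D\ge2^m\ge1/\delta$, or Theorem 5.1 gives $2q\sqrt\delta>2^{-15D}$. In both cases $D=\Omega(\log(1/\delta))$. ∎

The size of the codebook matters only in the pigeonhole step after (8). By Theorem 5.1, a family of dispersers with more than $3D$ outputs could keep $D$ bounded as $\delta\to0$ only if all of its codebooks had rate bounded away from zero. We leave open whether such a family exists. For dispersers with no restriction on the codebook, (1) is the best lower bound we know.

## REFERENCES

1. R. Ahlswede, L. A. Bassalygo, and M. S. Pinsker. Nonbinary codes correcting localized errors. *IEEE Trans. Inform. Theory* 39, 1993.
2. R. Ahlswede, L. A. Bassalygo, and M. S. Pinsker. Asymptotically optimal binary codes of polynomial complexity correcting localized errors. *Problems Inform. Transmission* 31, 1995.
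3. N. Alon, J. Bruck, J. Naor, M. Naor, and R. M. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Trans. Inform. Theory* 38, 1992.
4. L. A. Bassalygo, S. I. Gelfand, and M. S. Pinsker. Coding for channels with localized errors. In *Proc. 4th Joint Swedish–Soviet Workshop on Information Theory*, 1989.
5. O. Bernardi. A short proof of Rayleigh's theorem with extensions. *Amer. Math. Monthly* 120, 2013.
6. V. M. Blinovsky. Bounds for codes in the case of list decoding of finite volume. *Problems Inform. Transmission* 22, 1986.
7. G. Even, O. Goldreich, M. Luby, N. Nisan, and B. Veličković. Efficient approximation of product distributions. *Random Structures Algorithms* 13, 1998.
8. V. Guruswami and A. Rudra. Soft decoding, dual BCH codes, and better list-decodable ε-biased codes. ECCC Report TR08-036, 2008.
9. V. Guruswami and A. Smith. Optimal rate code constructions for computationally simple channels. *J. ACM* 63, 2016.
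10. V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory* 45, 1999.
11. V. Guruswami and S. Vadhan. A lower bound on list size for list decoding. *IEEE Trans. Inform. Theory* 56, 2010.
12. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
13. M. Langberg. Private codes or succinct random codes that are (almost) perfect. In *Proc. 45th FOCS*, 2004.
14. C. McDiarmid. Clutter percolation and random graphs. *Math. Programming Study* 13, 1980.
15. E. Mossel and C. Umans. On the complexity of approximating the VC dimension. *J. Comput. System Sci.* 65, 2002.
16. J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.* 22, 1993.
17. N. Resch, C. Yuan, and Y. Zhang. Zero-rate thresholds and new capacity bounds for list-decoding and list-recovery. In *Proc. 50th ICALP*, 2023. arXiv:2210.07754.
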